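# Order-Optimal Derating for Real-Time Coordination of Fast and Slow Loads with Symmetric Convex Disutilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Load coordination algorithms such as Distributed Gradient Projection (DGP) seek the least-disutility response to a constant imbalance. We ask what can be guaranteed when the imbalance keeps changing and some loads are slow. There are $n$ first-order loads with symmetric limits, arbitrary even convex disutilities, and time constants of at most $\Lambda$ sampling periods. An algorithm has *derating factor* $C$ if, whenever a dispatcher with perfect foresight can follow the signal $Cg$, the algorithm follows $g$ with no more disutility. We prove that the best factor without forecasts, in the worst case over fleets, is $\Theta(\min\{n,\log\Lambda/\log\log\Lambda\})$. We also find the exact order for any forecast window and any speed-up of the actuators. A simple algorithm attains $2\lceil\log_2\Lambda\rceil+5$, whereas converging to the static optimum can force a factor above $\sqrt\Lambda/2$. The forecast-free guarantees extend to closed-loop operation on a linear single-frequency grid with noise-free measurements, with $C$ multiplied by the $\ell_1$ gain of the ideal loop.

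## NOMENCLATURE

| | |
|---|---|
| DGP-C | Distributed Gradient Projection with Constant step size |
| MBA | Multi-Band Allocation |
| RF | Reserve and Follow |

## I. INTRODUCTION

Flexible loads can help restore the demand-supply balance after a contingency, but each change in demand costs the consumer something. A standard formulation minimizes total disutility subject to balance and capacity limits [1]–[3]. The DGP algorithm [2] and its constant-step version DGP-C [1] accommodate disutilities with a dead band, within which the consumer notices nothing.

That formulation contains no load dynamics. Brooks, Trevizan, Barooah and Bretas [1] added first-order lags in simulation, with cutoff frequencies from 0.01 to 3.2 Hz, and found that DGP-C works well only with fast enough loads. A real fleet mixes fast and slow loads, and cheap and expensive ones. Its coordinator must decide whether to spend cheap fast capacity now or save it for the next event. How much of the fleet's capability can be used without knowing what comes next?

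Several lines of work bear on this question. Assigning different frequency bands to different loads was proposed in [4]. The extra procurement needed for causal operation is called the price of causality in [5]. Causal feasibility is also studied in [6] for storage that only discharges, and in [7] through safe-dispatch sets. These works do not compare operating disutility with that of a clairvoyant dispatcher. Online algorithms with ramp limits are compared with a clairvoyant in [8]–[10], with ratios that depend on prices or on an uncertainty set. We instead give the clairvoyant a larger task, in the manner of resource augmentation in scheduling [11]. This permits guarantees that hold uniformly over all even convex disutilities. We know of no earlier tight bound of this kind.

Our main result, Theorem 1, determines the necessary derating up to absolute constants, jointly in the number of loads, their speed, and the forecast window. Treating each octave of the signal separately gives a factor of order $\log\Lambda$, which is not optimal. The optimal order is attained by an algorithm that reserves capacity on fewer time scales and then avoids adding up their ramp requirements.

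The proofs are self-contained, but three ideas are borrowed. Splitting a signal according to the available amplitude and slope is in the spirit of K-divisibility [12]. The quantile maximal function is of the type used in [13]. Averaging overlapping finite-horizon plans follows [14].

Section II gives the model and the algorithms, and Section III proves the main result. Section IV treats practical issues, including feedback from frequency measurements. Section V concludes.

## II. ALGORITHM DESCRIPTION

### A. Problem Formulation

Agent $i$ changes its demand by $x_i\in\Omega_i$ and incurs disutility $f_i(x_i)$. For a constant disturbance $g$, the problem in [1] is
$$\min\sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i x_i=g,\quad x_i\in\Omega_i.\tag{1}$$
Here $g[k]$ is an arbitrary sequence, and demand responds to a command $v_i[k]\in\Omega_i$ through a lag:
$$x_i[k]=x_i[k-1]+\big(v_i[k]-x_i[k-1]\big)/\tau_i.\tag{2}$$
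All sequences vanish for $k\le0$. We write $Dx[k]=x[k]-x[k-1]$, and logarithms are to base 2.

**Assumption 1.** For each $i$:

1. $\Omega_i=[-\bar x_i,\bar x_i]$ with $0<\bar x_i<\infty$, and $1\le\tau_i\le\Lambda$.
2. $f_i$ is continuous, convex and even on $\Omega_i$, and $f_i(0)=0$.

This assumption holds throughout. It covers the dead-band disutility of [1]. We set $f_i=\infty$ outside $\Omega_i$ and define
$$F_K(x)=\sum_{k=1}^K\sum_i f_i(x_i[k]).$$
Let $\mathrm{OPT}_K(g)$ be the minimum of $F_K$ over trajectories of (2) with $\sum_i x_i[k]=g[k]$ for $k\le K$. It is infinite if there is no such trajectory.

An algorithm knows the fleet data. With *preview* $W\in\{0,1,\dots\}$, it chooses $v[k]$ from $g[1],\dots,g[k+W]$. With *speed-up* $S\ge1$, its loads have time constants $\max\{1,\tau_i/S\}$, while OPT still uses $\tau_i$. The basic case is $W=0$, $S=1$.

**Definition 1.** An algorithm has *derating factor* $C\ge1$ if, for all $g$ and $K$ with $\mathrm{OPT}_{K+W}(Cg)<\infty$,
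$$\sum_i x_i[k]=g[k]\quad(k\le K),\qquad F_K(x)\le\mathrm{OPT}_{K+W}(Cg).\tag{3}$$

We use the following facts repeatedly. Every trajectory of (2) satisfies
$$|Dx_i|\le r_i:=2\bar x_i/\tau_i.$$
The functional $F_K$ is convex, and $F_K(x/c)\le F_K(x)/c$ for $c\ge1$. By evenness and Jensen's inequality, a causal filter of $\ell_1$ norm at most 1 does not increase $F_K$. One such filter is $P_T$, the average of the latest $T$ samples.

The least-norm solution of (1), as a function of $g$, defines the *share functions* $\phi_i(g)$. They are nondecreasing. To see this, add $\epsilon x^2$ to each cost, so that each optimal coordinate is a nondecreasing function of the common multiplier, and let $\epsilon\downarrow0$. The share functions sum to $g$, so they are 1-Lipschitz, and they vanish at 0.

### B. Static vs. dynamic optimality

Converging to the solution of (1) is expensive when loads differ in speed.

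**Proposition 1.** *In the basic case, there is a two-load fleet with the following property. If an algorithm converges to the solution of (1) whenever $g$ is eventually constant and that solution is unique and interior, then any derating factor it has exceeds $\sqrt\Lambda/2$.*

*Proof.* Take $(\tau_1,\bar x_1,f_1)=(1,1,0)$ and $(\tau_2,\bar x_2,f_2)=(\Lambda,\sqrt\Lambda,x^2)$. Suppose $C\le\sqrt\Lambda/2$. Let $g[k]=g_0\min\{1,k/\Lambda\}$, where $g_0=1-1/(2\sqrt\Lambda)$. Load 2 alone can follow $Cg$, with commands at most $2C$. The algorithm converges to $(g_0,0)$.

At a late time $K$, raise $g$ by $1/C$. The clairvoyant covers this with load 1. For the algorithm, $x_1[K]\le1$ and $x_2[K]\le|x_2[K-1]|+1/\sqrt\Lambda$. Letting $K\to\infty$ gives $1/C\le3/(2\sqrt\Lambda)$, a contradiction. ∎

### C. The MBA Algorithm

A simple remedy is to solve one copy of (1) per octave. Let $J=\lceil\log\Lambda\rceil$ and $C=2J+5$. For $0\le j\le J$, let $\phi_{ij}$ be the share functions of (1) with limits $\bar x_i\min\{1,2^j/\tau_i\}$.

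**MBA Algorithm** (at aggregator $i$, time $k$):

1. Form $d_j[k]=C(g[k]-g[k-2^j])/2$ for $j<J$, and $d_J[k]=Cg[k]$.
2. Set $w_{ij}[k]=\phi_{ij}(d_j[k])$.
3. Issue the command that makes $x_i[k]=C^{-1}\sum_j(P_{2^j}w_{ij})[k]$.

**Proposition 2.** *In the basic case, MBA has derating factor $2\lceil\log\Lambda\rceil+5$.*

*Proof.* Let $x^*$ be optimal for $Cg$. The vector $(x^*[k]-x^*[k-2^j])/2$ is feasible in band $j<J$, and $x^*[k]$ is feasible in band $J$. Hence $F_K(w_{\cdot j})\le F_K(x^*)$ for each $j$, and convexity gives $F_K(x)\le F_K(x^*)$. Balance follows by telescoping, since $P_{2^j}d_j=C(P_{2^j}-P_{2^{j+1}})g$ for $j<J$.

The command is $v_i=x_i+(\tau_i-1)Dx_i$, so
$$C|v_i|\le\bar x_i\sum_{j=0}^J(1+2\tau_i2^{-j})\min\{1,2^j/\tau_i\}.$$
Terms with $2^j\le\tau_i$ equal $2+2^j/\tau_i$. The next term is at most 3, and the others are at most 2. The sum is at most $2(J+1)+3=C$, so $v_i\in\Omega_i$. ∎

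### D. The RF Algorithm

Fix integers $b\ge2$ and $J\ge0$. Put $L=b^J$ and $\rho_i=8br_i$. Partition the lags $0,\dots,L-1$ into
$$U_0=\{0\},\qquad U_j=\{b^{j-1},\dots,b^j-1\}\quad(1\le j\le J),$$
so that $|U_j|\ge b^j/2$. Call $E\subseteq\{0,\dots,T-1\}$ *$T$-dense* if $|E|\ge T/8$. Define
$$V_k(T)=\frac1T\sum_{s=0}^{T-1}|g[k]-g[k-s]|,\qquad Q_k(T)=\max_{E\ T\text{-dense}}\ \min_{s\in E}|g[k]-g[k-s]|.$$
The *$(R,L)$-follower* of $g$ is the sequence $Y$ in which $Y[k]$ is the point nearest to $g[k]$ subject to $|Y[k]-Y[k-1]|\le R$ and $|Y[k]|\le RL$.

**RF Algorithm** (at time $k$):

1. *Measure.* For $0\le j\le J$, let $2d_j[k]$ be the largest of $V_k(b^{j+1})$ and the numbers $Q_k(T)$ with $T\le8b^{j+1}$. For $j=J$, include $|g[k]|$ in this maximum.

2. *Reserve.* Let $w_{\cdot j}[k]$ minimize $\sum_i f_i(w_i)$ subject to $\sum_i w_i=d_j[k]$ and $0\le w_i\le4b^{j+1}r_i$. For $u\in U_j$, put $p_i(u,k)=w_{ij}[k]/|U_j|$, which is at most $\rho_i$. Set
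$$\hat a_i[k]=\sum_{u=0}^{L-1}\max_{u\le u'<L}p_i(u',k-u),\qquad a_i[k]=\max\{\hat a_i[k],\,a_i[k-1]-\rho_i\}.$$

3. *Rank.* Let $\theta_i=a_i[k]/\rho_i$ and $\nu(T)=\sum_i\rho_i(1-T/\theta_i)_+$, omitting loads with $\theta_i=0$. For $l\ge0$, put
$$R_l=2^{l-2}\min_{1\le i\le n}\rho_i,\qquad T_l=\min\{T\ge0:\nu(T)\le R_l\},\qquad\delta_l=T_l-T_{l+1}.$$

4. *Follow.* Let $Y_l$ be the $(256R_l,L)$-follower of $g$. Set $X_0=0$. For $l\ge1$, let $X_l$ be the projection of $Y_l$ onto
$$[X_{l-1}-32R_l\delta_l,\ X_{l-1}+32R_l\delta_l].$$

5. *Share.* Output $y_i=0$ if $\theta_i=0$. Otherwise output $y_i=\rho_i\sum_{l\ge1}\pi_{il}\zeta_l$, where
$$\zeta_l=\frac{2(X_l-X_{l-1})}{R_l},\qquad\pi_{il}=\Big(1-\frac{T_l}{\theta_i}\Big)_+-\Big(1-\frac{T_{l-1}}{\theta_i}\Big)_+.$$

Only finitely many $l$ matter, because $T_l=0$ once $R_l\ge\sum_i\rho_i$. The reservation $a_i$ bounds how much of load $i$ may be used. Step 3 pools the reservations into groups with geometrically increasing ramp capability. Step 4 fills these groups from slowest to fastest. Lemma 1 below converts $y$ into commands.

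## III. PERFORMANCE ANALYSIS

### A. The optimal derating factor

For each fleet, take the infimum of the derating factors of all algorithms with preview $W$ and speed-up $S$. Let $C^*(n,\Lambda,S,W)$ be the supremum of this quantity over fleets of at most $n$ loads.

**Theorem 1.** *Let Assumption 1 hold, and put $\lambda=\max\{16,\Lambda/(W+1)\}$. With absolute implied constants,*
$$C^*(n,\Lambda,S,W)=\Theta\!\left(\min\left\{n,\ 1+\frac{\log\lambda}{\log(S\log\lambda)}\right\}\right).\tag{4}$$
*In particular, in the basic case with $\Lambda\ge16$, the optimal factor is $\Theta(\min\{n,\log\Lambda/\log\log\Lambda\})$. The lower bound needs only one load with zero disutility and others with quadratic disutilities.*

The proof occupies the rest of this section.

### B. Lower bound

**Proposition 3.** *Let $N\ge2$ and $G=\lceil16NS\rceil$. If $n\ge N+1$ and $\Lambda\ge(W+1)G^N$, then $C^*\ge N/2$.*

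*Proof.* Load 0 has $\tau_0=\bar x_0=1$ and $f_0=0$. For $1\le j\le N$, let
$$\tau_j=(W+1)G^{N+1-j},\qquad\bar x_j=2,\qquad f_j(x)=M^jx^2,$$
where $t_0=1$, $t_j=t_{j-1}+\tau_j$ and $M=8N^2t_N$. Suppose an algorithm has factor $C\le N/2$. Let $Cg$ be the staircase that rises by 1 at each of $t_0,\dots,t_N$.

A clairvoyant can raise each load $m\ge1$ linearly from 0 at $t_{m-1}$ to 1 at $t_m$, and then hold it. The commands are at most 2. The remainder lies in $[0,1]$ and goes to load 0. Thus $Cg$ is feasible on every horizon.

On the horizon $t_j-1$, loads $j,\dots,N$ are unnecessary, because load 0 can stay at 1 from $t_{j-1}$ onward. Therefore $\mathrm{OPT}_{t_j-1}(Cg)\le2t_NM^{j-1}$. Applying (3) with $K=t_j-1-W$ gives
$$|x_j[K]|\le\sqrt{2t_N/M}=1/(2N).$$
From that time until $t_N$ there are $W+1+\sum_{m>j}\tau_m\le2\tau_j/G$ steps. In each step, $x_j$ moves by at most $4S/\tau_j$. Hence
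$$Cx_j[t_N]\le C/(2N)+8CS/G\le1/2.$$
Balance at $t_N$ now gives $N+1=Cg[t_N]\le C+N/2\le N$, a contradiction. ∎

Choose
$$N=\min\Big\{n-1,\ \Big\lfloor\frac{\log\lambda}{4\log(S\log\lambda)}\Big\rfloor\Big\}.$$
If $N<2$, the minimum in (4) is at most 9, and $C^*\ge1$ suffices. Otherwise $\lambda=\Lambda/(W+1)$ and $G\le17S\log\lambda\le(S\log\lambda)^4$. Then $G^N\le\lambda$, and Proposition 3 gives the lower bound in (4).

Randomization does not help. By linearity and convexity, the mean of a randomized algorithm that meets (3) in expectation is a deterministic algorithm that meets (3).

### C. Three tools for the upper bound

A *reference* for $g$ on horizon $K$ is a sequence $x^*$ satisfying, up to time $K$,
$$\sum_i x_i^*=g,\qquad|Dx_i^*|\le r_i,\qquad F^*:=F_K(x^*)<\infty.$$
An *$(\alpha,\beta)$-allocation* is a causal map $g\mapsto y$ such that, for every $K$ and every reference, up to time $K$,
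$$\sum_i y_i=g,\qquad|Dy_i|\le\beta r_i,\qquad F_K(y/\alpha)\le F^*.$$
With preview, the map may look $W$ steps ahead and references have horizon $K+W$. Until Section III-F, we take $W=0$ and consider only times $k\le K$.

**Lemma 1.** *An $(\alpha,\beta)$-allocation with $\alpha\ge1$ yields derating factor $C=3\max\{\alpha,\beta/S\}$.*

*Proof.* Apply the allocation to $Cg$, with an optimal trajectory as reference, and set $x=y/C$. Then (3) holds, $|x_i|\le\bar x_i/3$, and $|Dx_i|\le Sr_i/3$. The required command is $x_i[k]$ if $\tau_i\le S$, and $x_i[k-1]+(\tau_i/S)Dx_i[k]$ otherwise. Both lie in $\Omega_i$. ∎

Given a reference, define
$$\ell[k]=\sum_i f_i(x_i^*[k]),\qquad\ell^\sharp[k]=\max_{T\ge1}\ \max_{E\ T\text{-dense}}\ \min_{s\in E}\ell[k-s].$$
Then $\ell\le\ell^\sharp$, and every dense set contains a lag $s$ with $\ell[k-s]\le\ell^\sharp[k]$.

**Lemma 2.** $\sum_{k\le K}\ell^\sharp[k]\le8F^*$.

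*Proof.* Fix $h\ge0$. Each $k$ with $\ell^\sharp[k]>h$ is the right endpoint of an interval on at least one eighth of which $\ell>h$. Selecting such intervals greedily from right to left gives a disjoint cover of these points. So $\#\{k\le K:\ell^\sharp[k]>h\}\le8\,\#\{k\le K:\ell[k]>h\}$. Integrate over $h$. ∎

**Lemma 3.** *Let $Y$ be the $(R,L)$-follower, where $R>0$ and $L$ is a positive integer or $\infty$. Suppose $e=|g[k]-Y[k]|>0$. Then either $e=|g[k]|-RL$, or there are an integer $T\le4L$ and a $T$-dense set $E$ such that*
$$s\ge T/8\quad\text{and}\quad|g[k]-g[k-s]|\ge e+Rs/2\qquad(s\in E).$$

*Proof.* By symmetry, assume $g[k]>Y[k]$. If $Y[k]=RL$, the first alternative holds. Otherwise $DY[k]=R$.

Call a lag $s\ge0$ *bad* if $DY[k-s]<R$. Lag 0 is not bad, and every lag $s\ge k$ is bad. Let $T$ be the least positive integer such that at least $T/4$ of the lags $0,\dots,T-1$ are bad. For $s<T$, at most $s/4$ of the first $s$ lags are bad, so
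$$Y[k]-Y[k-s]\ge Rs/2.$$
Taking $s=T-1$ gives $T-1<4L$, and hence $T\le4L$.

At a bad lag $s<T$, neither upper constraint on $Y[k-s]$ is active. Thus $g[k-s]\le Y[k-s]$, and $g[k]-g[k-s]\ge e+Rs/2$. Fewer than $T/8$ positive integers lie below $T/8$. The remaining bad lags below $T$ form the set $E$. ∎

### D. A bound independent of the number of loads

**Proposition 4.** *For any positive numbers $r_i$ with $\bar x_i\le Lr_i$, RF is a $(1280(J+1),\,8192b)$-allocation.*

*Proof.* Fix a reference.

*Step 1: the reservations are cheap and vary slowly.* We claim that
$$|Da_i|\le\rho_i,\qquad F_K\Big(\frac{a}{20(J+1)}\Big)\le F^*.\tag{5}$$
According to which quantity determines $d_j[k]$, consider the following candidate for $w_i$:

- For $V_k(b^{j+1})$, take the average of $\frac12|x_i^*[k]-x_i^*[k-s]|$ over $0\le s<b^{j+1}$.
- For $Q_k(T)$, take $\frac12|x_i^*[k]-x_i^*[k-s]|$, where $s$ lies in a maximizing dense set and $\ell[k-s]\le\ell^\sharp[k]$.
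- For $|g[k]|$, take $\frac12|x_i^*[k]|$.

In each case the entries are at most $4b^{j+1}r_i$ and sum to at least $d_j[k]$. Scaling down gives a feasible vector, so
$$\sum_i f_i(w_{ij}[k])\le\tfrac12\big(\ell[k]+(P_{b^{j+1}}\ell)[k]+\ell^\sharp[k]\big).$$
By Lemma 2, $F_K(w_{\cdot j})\le5F^*$. Bounding the maximum in $\hat a_i$ by a sum over $j$ gives $\hat a_i\le2\sum_jP_{b^j}w_{ij}$. Therefore $F_K(\hat a/(2(J+1)))\le5F^*$.

Term $u\ge1$ of $\hat a_i[k]$ is at most term $u-1$ of $\hat a_i[k-1]$. Hence $D\hat a_i\le\rho_i$, and consequently $|Da_i|\le\rho_i$.

If $a_i[k]>h\ge0$, then $\hat a_i[k-s]>h+\rho_is$ for some $s\ge0$. It follows that $\hat a_i>h$ throughout $[k-2s,k-s]$. So $k$ lies in a maximal run of $\{\hat a_i>h\}$ within $[1,K]$, or follows such a run by less than its length. Each level set of $a_i$ is thus at most twice as large as that of $\hat a_i$. This gives $F_K(a/(2(J+1)))\le10F^*$, and (5) follows.

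*Step 2: the reservations cover every follower's error.* Put $\kappa(T)=\sum_i\min\{a_i[k],\rho_iT\}$. We claim that, for every $(R,L)$-follower $Y$,
$$|g[k]|\le4\kappa(L),\qquad|g[k]-Y[k]|\le\sup_{T\ge0}\big(4\kappa(T)-RT/16\big).\tag{6}$$
For $m\le J$, the definition of $p_i$ gives
$$\sum_{j\le m}\operatorname*{avg}_{u\in U_j}d_j[k-u]=\sum_i\sum_{u<b^m}p_i(u,k-u)\le\kappa(b^m).$$
For $j<J$ and $u\in U_j$,
$$\operatorname*{avg}_{u'\in U_{j+1}}|g[k-u]-g[k-u']|\le2V_{k-u}(b^{j+1})\le4d_j[k-u].$$
Apply the triangle inequality along independent uniform lags in $U_0,\dots,U_m$. The last two displays give
$$\operatorname*{avg}_{u\in U_m}\big(|g[k]-g[k-u]|+2d_m[k-u]\big)\le4\kappa(b^m).\tag{7}$$
Since $2d_J\ge|g|$, taking $m=J$ proves the first claim in (6). It also proves the second claim under the first alternative of Lemma 3.

Under the second alternative, let $m$ be the largest integer with $b^m\le\lceil T/8\rceil$. Then $0\le m\le J$ and $b^m\le T\le8b^{m+1}$. Every $u\in U_m$ is less than $T/8$, so $E-u$ is $T$-dense. Therefore
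$$2d_m[k-u]\ge Q_{k-u}(T)\ge e+RT/16-|g[k]-g[k-u]|.$$
By (7), $e+RT/16\le4\kappa(T)$, which completes (6).

*Step 3: the groups follow $g$.* Let $A_l=\sum_{m>l}R_m\delta_m$. We have $\nu\le2R_m$ on $[T_{m+1},\infty)$, and $\int_0^T(1-t/\theta)_+\,dt\ge\frac12\min\{T,\theta\}$. Thus
$$\kappa(T)\le2\int_0^T\nu(t)\,dt\le4R_lT+4A_l.$$
With $R=256R_l$, (6) gives $|g-Y_l|\le16A_l$.

Let $\theta_{\max}=\max_i\theta_i$. For $0\le T<\theta_{\max}/2$ we have $\nu(T)>R_1$. Hence $A_0\ge R_1T_1\ge R_0\theta_{\max}$. Since $\kappa$ is maximal at $\theta_{\max}$,
$$|g|\le4\kappa(\theta_{\max})\le32A_0.$$

We now show by induction that $|g-X_l|\le32A_l$. By the hypothesis for $l-1$, the projection interval defining $X_l$ meets $[g-32A_l,\,g+32A_l]$. The latter interval contains $Y_l$, so it also contains the projection $X_l$. For large $l$ we have $A_l=0$, and so $X_l=g$.

If $T_l>0$, then $\sum_i\rho_i\pi_{il}=\nu(T_l)-\nu(T_{l-1})=R_l/2$. If $T_l=0$, then $\zeta_l=0$. Consequently
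$$\sum_i y_i=\sum_{l\ge1}(X_l-X_{l-1})=g.$$

*Step 4: amplitude and ramp of each load.* The weights $\pi_{il}$ are nonnegative, have sum over $l$ at most 1, and vanish when $T_l\ge\theta_i$. Since $|\zeta_l|\le64\delta_l$,
$$\sum_{l:\,T_l\le\theta_i}|\zeta_l|\le64\theta_i.\tag{8}$$
So $|y_i|\le64a_i$, and (5) gives the claimed disutility bound.

By (5), $|D\theta_i|\le1$. If $\theta'\le\theta+1$, then $(1-(T+1)/\theta')_+\le(1-T/\theta)_+$ for $T\ge0$, where a term with zero denominator is read as 0. It follows that $|DT_l|\le1$ and $|D\delta_l|\le2$.

The projection $X_l$ is a median of three numbers. Therefore
$$|DX_l|\le\max\{256R_l,\ |DX_{l-1}|+64R_l\}.$$
By induction $|DX_l|\le256R_l$, and so $|D\zeta_l|\le768$.

Interpolate $\theta_i$, $T_l$ and $\zeta_l$ linearly between times $k-1$ and $k$, and define $y_i$ by the same formula. The inequalities $|\zeta_l|\le64(T_l-T_{l+1})$ persist, and hence so does (8). Unless $\theta_i$ vanishes at both times, in which case $Dy_i=0$, it is positive between them. Almost everywhere,
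$$|\dot\pi_{il}|\le(4/\theta_i)\,\mathbf 1\{T_l\le\theta_i\}.$$
Using (8), we obtain $|\dot y_i|\le(768+256)\rho_i$. The bound $|y_i|\le64\rho_i\theta_i$ ensures continuity at an endpoint where $\theta_i=0$. Thus $|Dy_i|\le1024\rho_i=8192br_i$. ∎

The number of scales $J$ enters only the amplitude bound, and their spacing $b$ enters only the ramp bound. Lemma 1 charges for the larger of the two rather than for their product. This is the source of the improvement over MBA.

### E. A bound independent of response times

**Proposition 5.** *There is a $(32n,12n)$-allocation.*

*Proof.* Give load $i$ the class $q(i)=\lceil\log r_i\rceil$. Let $q_1<\dots<q_M$ be the classes that occur, so $M\le n$. Put $Y_0=0$, and let $Y_m$ be the $(2n2^{q_m},\infty)$-follower.

Let $\Phi_m(d)$ be the value of (1) for demand $d$ using only loads of class above $q_m$, with $\Phi_0$ using all loads. Each $\Phi_m$ is even and convex, and $\Phi_{m-1}\le\Phi_m$. We claim that
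$$\Phi_m\big((g[k]-Y_m[k])/2\big)\le\ell^\sharp[k].\tag{9}$$
This is clear if $m=0$ or if the error $e=|g[k]-Y_m[k]|$ is zero. Otherwise, Lemma 3 supplies a lag $s$ with $\ell[k-s]\le\ell^\sharp[k]$ and
$$|g[k]-g[k-s]|\ge e+n2^{q_m}s.$$
In the reference, loads of class at most $q_m$ contribute at most $n2^{q_m}s$ to this difference. The half-differences of the other loads therefore sum to at least $e/2$ in absolute value, and they cost at most $\ell^\sharp[k]$. This proves (9). Since $\Phi_M$ is finite only at 0, it also shows that $Y_M=g$.

Let $Z_m=Y_m-Y_{m-1}$. Then $|DZ_m|\le3n2^{q_m}$, and (9) gives $\Phi_{m-1}(Z_m/4)\le\ell^\sharp$. With $\phi_{im}$ the share functions for $\Phi_{m-1}$, set
$$y_i=4\sum_{m:\,q_m\le q(i)}\phi_{im}(Z_m/4).$$
Then $\sum_i y_i=g$ and $|Dy_i|\le6n2^{q(i)}\le12nr_i$. Convexity and Lemma 2 give $F_K(y/(4n))\le8F^*$, so $F_K(y/(32n))\le F^*$. ∎

### F. Use of preview and completion of the proof

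Take $J=\lceil\log\lambda/\log b\rceil$, and let $(\alpha,\beta)$ be the constants of Proposition 4.

**Proposition 6.** *With preview $W$, there is an $(\alpha+4,\beta+6)$-allocation.*

*Proof.* Put $H=\lfloor W/2\rfloor+1$. For a sequence $z$, let $\tilde z[m]$ be its average over $\{(m-1)H,\dots,mH-1\}$. Define
$$\chi_m[k]=(1-|k-mH|/H)_+,\qquad I\tilde z=\sum_m\tilde z[m]\chi_m.$$
Note that $\sum_m\chi_m[k]=1$, $\sum_k\chi_m[k]=H$ and $\sum_m|D\chi_m[k]|=2/H$.

Let $x^*$ be a reference on horizon $K+W$. Its block averages form a reference for $\tilde g$, with ramps $Hr_i$ and cost at most $F^*/H$. Since $L\ge\Lambda/(2H)$, we have $\bar x_i\le LHr_i$. Proposition 4 therefore applies to $\tilde g$, giving an output $\tilde y$. Its interpolation sums to $I\tilde g$ and satisfies
$$|DI\tilde y_i|\le\beta r_i,\qquad F_K(I\tilde y/\alpha)\le F^*.$$

It remains to allocate $2h$, where $h=(g-I\tilde g)/2$. On the support of each $\chi_m$, choose a least-disutility plan $w^m$, zero at times $k\le0$, subject to
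$$\sum_i w_i^m=h,\qquad|w_i^m|\le Hr_i,\qquad|Dw_i^m|\le r_i.$$
The last constraint applies between times within the support. Wherever $\chi_m[k]>0$, this plan needs $g$ only up to $(m+1)H-1\le k+W$.

The sequence $(x^*-I\tilde x^*)/2$ is feasible for all the plans used up to time $K$. Its total cost over their supports is at most $F^*$, and each time lies in at most two supports. Hence $w=\sum_m\chi_mw^m$ sums to $h$ and has $F_K(w)\le2F^*$. Extending each plan by its endpoint values and using the product rule gives $|Dw_i|\le3r_i$. By convexity, $y=I\tilde y+2w$ has the stated constants. ∎

*Proof of Theorem 1.* The lower bound was proved in Section III-B. Proposition 5 and Lemma 1 give $C^*\le96n$. Proposition 6 and Lemma 1 give $C^*=O(J+1+b/S)$.

Choose $b=\lceil\max\{S,\sqrt{\log\lambda}\}\rceil\ge2$. Since $b^3\ge S\log\lambda$,
$$J+1\le2+\frac{3\log\lambda}{\log(S\log\lambda)}.$$
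If $S\ge\sqrt{\log\lambda}$, then $b/S\le2$. Otherwise $\log(S\log\lambda)\le\frac32\log\log\lambda$, and
$$b/S\le2\sqrt{\log\lambda}=O\Big(\frac{\log\lambda}{\log(S\log\lambda)}\Big).$$
This proves the upper bound in (4). ∎

## IV. PRACTICAL CONSIDERATIONS

### A. Feedback from frequency measurements

Aggregators measure frequency rather than $g$. Suppose they share a noise-free estimate $\hat u$ of the imbalance $u=g-\sum_i x_i$, and that $\hat u$ is a causal linear time-invariant function of $u$. This function may include grid dynamics, delay and estimator mismatch. Each aggregator computes
$$z[k+1]=z[k]+\gamma\hat u[k]$$
with a constant step $\gamma$, and runs the algorithm on $z$.

Call the loop *ideal* if $\sum_i x_i$ is replaced by $z$. Let $\eta$ be its impulse response from $g$ to $z$.

**Corollary 1.** *In the basic case, let the algorithm have derating factor $C$, and suppose $0<\mu:=\|\eta\|_1<\infty$. If $\mathrm{OPT}_K(C\mu g)<\infty$, then up to time $K$ the imbalance equals that of the ideal loop, and $F_K(x)\le\mathrm{OPT}_K(C\mu g)$.*

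*Proof.* Filtering optimal commands for $C\mu g$ by $\eta/\mu$ keeps them within their limits and does not increase disutility. Thus $\mathrm{OPT}_K(C\eta*g)\le\mathrm{OPT}_K(C\mu g)$. By (3), the algorithm follows $\eta*g$ exactly, so $z=\eta*g$ solves the actual loop. The update of $z$ is strictly causal, so this solution is unique. ∎

Within the derated range, a fleet with slow loads therefore acts on the grid as one instantaneous actuator. For MBA, each aggregator stores only its own $J+1$ share functions. RF requires the data of the whole fleet.

### B. Speed of actuation

The slowest load tested in [1] has a cutoff of 0.01 Hz. At the nominal sampling period of $1/30$ s, this gives $\Lambda\approx478$. MBA then has a factor of 23 for any number and mixture of loads that are at least this fast.

Theorem 1 also shows what is needed to keep the worst-case factor bounded as $n$ and $\Lambda$ grow. Without forecasts, the speed-up must be at least a positive power of $\Lambda$. Without speed-up, the forecast must cover a fixed fraction of the slowest time constant.

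### C. Effect of asymmetry

Symmetry cannot simply be dropped from Assumption 1. In the basic case, take two loads with $\Omega_i=[0,1]$, $(\tau_1,f_1)=(1,x^2)$ and $(\tau_2,f_2)=(2,0)$. Let $Cg[k]=1/2$ for $k\ge1$. The signal can feasibly drop to zero at any time, but $x_2$ never returns to zero once positive. An algorithm must therefore use only load 1, while the clairvoyant pays nothing. No finite factor exists.

## V. CONCLUSION

For first-order loads with symmetric limits and even convex disutilities, the worst-case cost of having no forecast is a derating of order $\min\{n,\log\Lambda/\log\log\Lambda\}$. Theorem 1 gives the corresponding order for every preview and speed-up. Requiring convergence to the static optimum can raise the derating to at least order $\sqrt\Lambda$.

These are worst-case results, and no simulations are reported. The lower bound uses widely separated disutility coefficients. The constants proved for RF are large, so MBA has the better guarantee at practical values of $\Lambda$. Independent measurement noise, quantized demand and line limits remain to be treated.
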